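# Generalization Implies Identification for Wide Shallow Neural Networks with Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for identifying a wide neural network assume almost exact access to it. We ask how much of a teacher network can be recovered from an arbitrary predictor whose error is a constant fraction of the signal. For a shallow teacher with biases and $m=D^\beta$ random weights in dimension $D$, we show that every predictor can be decoded into a polynomial list of candidate weights. The squared distances of the true weights from this list, multiplied by explicit coefficients, sum to at most the generalization error, up to an arbitrarily small slack per neuron. For every non-integer $\beta>1$ the coefficients are optimal. For $D\ll m\ll D^{3/2}$ they are attained in polynomial time, and for all larger polynomial widths we give a polynomial-time decoder with smaller explicit coefficients. The method projects Hermite tensors onto a convex set and rounds the result by a Gaussian shift. It also decodes random tensors of every order $r\ge3$ and rank up to $D^{r/2-c}$ under adversarial noise of any relative size below one.

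## 1 Introduction

In the teacher-student model, a learner tries to recover the parameters of a network

$$f(x)=\sum_{j=1}^m g(\langle w_j,x\rangle+\tau_j),\qquad x\in\mathbb R^D, \tag{1}$$

with unit weights $w_j$ and bounded shifts $\tau_j$. Fornasier, Klock, Mondelli and Rauchensteiner [1] identify such networks for random weights and $m\log^2m=O(D^2)$. Their pipeline uses noiseless queries and derivatives of accuracy about $D^{1/2}m^{-9/2}$.

One motivation in [1] is to understand when a small prediction error goes together with identification. A trained predictor, however, is rarely that accurate, and it need not resemble the teacher. This suggests the following question. *How well must an arbitrary function $\hat f$ predict $f$ before the weights of $f$ can be extracted from $\hat f$ alone?*

**Main contributions.** We measure errors in $L^2$ of the standard Gaussian measure. The part of $f$ that depends on the random weights has squared norm of order $m$, so constant relative error means $\|f-\hat f\|^2\asymp m$. Let $\mu_r(\tau)$ be the $r$-th Hermite coefficient of $g(\cdot+\tau)$, and put

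$$\mathcal E_k(\tau)=\sum_{r>k}\mu_r(\tau)^2 .$$

At this error level many teachers can be compatible with one predictor. As in coding theory, we therefore let the decoder return a list.

**Theorem 1 (Informal).** *Let $m=D^\beta$ with $\beta>1$, and let $k=\lfloor\beta\rfloor+1$. From evaluations of any function $\hat f$ one can obtain a list $\mathcal L$ of polynomially many vectors such that*

$$\sum_{j=1}^m\mathcal E_k(\tau_j)\,\operatorname{dist}(w_j,\mathcal L)^2\le\|f-\hat f\|^2+\epsilon m. \tag{2}$$

*For non-integer $\beta$, the coefficients $\mathcal E_k(\tau_j)$ cannot be improved. With $k=\lfloor2\beta\rfloor$, the list can be computed in polynomial time.*

A list of subexponential size chosen independently of the teacher has $\operatorname{dist}(w_j,\mathcal L)\ge1-o(1)$. Thus $\sum_j\mathcal E_k(\tau_j)$ is a sharp threshold. Some predictors reach this error and reveal essentially no weight. Every predictor that improves on it by a constant factor reveals a constant fraction of the weights with constant correlation.

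The two values of $k$ agree for $\beta<3/2$. When the relative error is a small constant, we also prune the list to exactly $m$ neurons and recover most weights, signs and shifts.

**Related work.** The closest conceptual precedent is due to Mondelli and Montanari [2]. For certain polynomial activations and students of the same form as the teacher, they show that nontrivial generalization requires correlated weights. Our predictors are arbitrary and may have no weights at all.

Polynomial-time algorithms for wide networks are known from samples [3] and from queries [4]. Liu [5] treats general separated ridge functions and tolerates an inverse-polynomial adversarial error. These works cover more general weights than we do, but they require exact or almost exact labels.

For overcomplete random tensors, Ge and Ma [6] and Ma, Shi and Steurer [7] reach rank nearly $D^{3/2}$ at order three. Hopkins, Schramm and Shi [9] reach rank nearly $D^2$ at order four. The robust guarantees in [7, 8, 9] require the error to be small compared with the signal. Hopkins and Steurer [10] allow any constant correlation, for orthonormal components and with a polynomial loss. Inequality (5) below allows any constant correlation in the overcomplete case and has leading constant one.

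The degree $\lfloor\beta\rfloor+1$ also appears in [13], as the degree of the polynomials that a neural tangent model with $m$ random neurons can fit.

**Technical tools and innovations.** *Projection.* We call a tensor tame if its polynomial is almost Lipschitz for a seminorm of small Gaussian mean. This resembles the low-complexity condition of [15]. Tame tensors form a convex set, so projecting onto them cannot increase the distance to a tame teacher. Convex projections are used for denoising in [8, 10]. Our efficient certificate of tameness extends the Cauchy–Schwarz and decoupling argument of [6] to all orders.

*Rounding.* We turn the Gaussian-shift proof of the dual Sudakov inequality [14] into a rounding step, related to the random contractions of [7]. The rounding residuals then form a test tensor that certifies (2). This step gives the optimal constant.

**Notation.** For a tensor $Y$ of order $r$ we write $Y(x)=\langle Y,x^{\otimes r}\rangle$, and $Y(x_1,\dots,x_r)$ for its multilinear form. Its $s$-unfolding is the associated $D^s\times D^{r-s}$ matrix. The symbol $\|\cdot\|$ denotes the Euclidean, operator or Gaussian $L^2$ norm, and $\|\cdot\|_F$ the Frobenius norm. We write $\mathbb B$ for the unit ball and $\xi$ for a standard Gaussian vector. Constants $C,c$ do not depend on $D$. "W.h.p." means with probability tending to one as $D\to\infty$.

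## 2 Network model and main result

Fix $\beta>1$ and let $m=\lfloor D^\beta\rfloor$. The shifts are arbitrary numbers in $[-\tau_\infty,\tau_\infty]$. After they are fixed, the weights are drawn independently and uniformly from $\mathbb S^{D-1}$. We make two assumptions.

**(M1)** The activation $g$ is continuous and grows at most polynomially. It is scaled so that $\|g(\cdot+\tau)\|\le1$ for $|\tau|\le\tau_\infty$.

**(G1)** The decoder knows $g,\tau_\infty,\beta$ and receives values of $\hat f\in L^2$ at independent standard Gaussian points. It has no access to $f$. The function $\hat f$ may depend on the teacher in any way.

By (M1), the map $\tau\mapsto g(\cdot+\tau)$ is continuous into $L^2$. Hence $\mathcal E_k$ is continuous, and $\mathcal E_k\to0$ uniformly as $k\to\infty$ by Dini's theorem.

Let $h_r$ be the orthonormal Hermite polynomials. Each $F\in L^2$ has symmetric Hermite tensors $T_r[F]$, defined by $T_r[F](u)=\mathbb E[F(\xi)h_r(\langle u,\xi\rangle)]$ for unit $u$. They satisfy

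$$\|F\|^2=\sum_{r\ge0}\|T_r[F]\|_F^2,\qquad T_r[f]=\sum_{j=1}^m\mu_r(\tau_j)\,w_j^{\otimes r}. \tag{3}$$

> **Algorithm 1: Decoding a predictor.**
> *Input:* samples of $\hat f$, degrees $k<K$, and a tolerance $\delta\in(0,1)$.
> Start with $\mathcal L=\{0\}$. For $r=k+1,\dots,K$:
> 1. Estimate $T_r[\hat f]$ by a sample mean $\hat T_r$.
> 2. Project $\hat T_r$ onto the convex set $\mathcal K_r$ of Section 3. This also yields a seminorm $N$ with $\mathbb EN(\xi)\le A\sqrt{\log D}$, for a constant $A$.
> 3. Put $\lambda=2A\sqrt{\log D}/\delta$. Repeat $\lceil D^{1+2A^2/\delta^2}\rceil$ times: draw $\xi$, and add to $\mathcal L$ the shortest vector $v$ with $N(v-\xi/\lambda)\le\delta$.
>
> *Output:* $\mathcal L$.

**Theorem 2 (Main result on decoding).** *Assume (M1) and (G1), and fix $\epsilon>0$. W.h.p. over the weights, the following holds for every $\hat f\in L^2$. With suitable parameters, Algorithm 1 uses at most $D^C$ samples and returns at most $D^C$ vectors. W.h.p. over its own randomness, it satisfies (2)*

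1. *with $k=\lfloor\beta\rfloor+1$, if its running time is unrestricted;*
2. *with $k=\lfloor2\beta\rfloor$, in polynomial time.*

*The exponents depend only on $g,\tau_\infty,\beta,\epsilon$.*

**Theorem 3 (Optimality).** *Let $\beta$ be non-integer and $k=\lfloor\beta\rfloor+1$. For every deterministic $J\subset[m]$ there is a predictor $\hat f_J$ with*

$$\mathbb E\|f-\hat f_J\|^2\le\sum_{j\in J}\mathcal E_k(\tau_j)+1$$

*and the following property. Every randomized decoder that knows $\hat f_J$, $J$ and the shifts exactly, and returns $e^{o(D)}$ vectors, has*

$$\mathbb E\sum_{j\in J}\big(1-\operatorname{dist}(w_j,\mathcal L)^2\big)_+=o(m).$$

Both theorems are proved in Appendix C. Together they show that (2) is asymptotically an equality for every $\hat f_J$.

For example, suppose that all shifts equal $\tau$ and that $g$ is not a polynomial. At prediction error $\Delta m$, the best attainable guarantee on $\frac1m\sum_j\operatorname{dist}(w_j,\mathcal L)^2$ is then $\min\{1,\Delta/\mathcal E_k(\tau)\}$. For ReLU with zero shifts, $\mathcal E_2(0)=\mathcal E_3(0)=\frac14-\frac3{4\pi}$. In that case the polynomial-time decoder is optimal throughout $1<\beta<2$.

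For general activations, the two parts of Theorem 2 differ when $\beta\ge3/2$. The Hermite truncation of $f$ at degree $\lfloor2\beta\rfloor$ has error $\sum_j\mathcal E_{\lfloor2\beta\rfloor}(\tau_j)+o(m)$. Decoding it means decomposing tensors of orders $r$ with $m\ge\lfloor D^{r/2}\rfloor$. Low-degree calculations suggest that such problems are hard polynomially above this threshold [11]; see [12] for recent work beyond it. We do not prove a computational lower bound.

## 3 Identification of the weights

By (3), we can treat one tensor at a time. Fix $r\ge3$ and deterministic coefficients $\alpha_j\in[-1,1]$. Put

$$T=\sum_j\alpha_jw_j^{\otimes r},\qquad R_r=\mathbb E\,w_1^{\otimes r}.$$

**Definition (Tame tensors).** A symmetric tensor $Y$ is *$(\delta,A)$-tame* if there is a seminorm $N$ on $\mathbb R^D$ such that

$$\mathbb EN(\xi)\le A\sqrt{\log D},\qquad |Y(x)-Y(x')|\le\delta+N(x-x')\quad\text{for all }x,x'\in\mathbb B. \tag{4}$$

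The first result says that any tame tensor can be rounded without loss.

**Proposition 4 (Rounding).** *Let $r>\beta+1$ and fix $\delta,A>0$. W.h.p. over the weights, the following holds for every $(\delta,A)$-tame $Y$ with seminorm $N$ and every $c\in\mathbb R$. With probability at least $1-me^{-D/2}$, step 3 of Algorithm 1 gives*

$$\sum_j\alpha_j^2\operatorname{dist}(w_j,\mathcal L)^2\le\|T-Y-cR_r\|_F^2+C_r\delta m .$$

The teacher itself is tame after centering. The small overlaps $\langle w_j,x\rangle$ cancel, and only a few overlaps can be large.

**Proposition 5 (Tameness).** *Let $r>\beta+1$ and $\delta>0$. For a suitable constant $A$, the set*

$$\mathcal K_r=\{Y+cR_r:\ Y\text{ is }(\delta,A)\text{-tame},\ c\in\mathbb R\}$$

*is closed and convex, and it contains $T$ w.h.p.*

Below rank $D^{r/2}$, tameness has a certificate that can be optimized over efficiently.

**Proposition 6 (Certified tameness).** *Let $r>2\beta$ and $\delta\in(0,1)$. There are a constant $A$ and a compact convex set $\mathcal K_r$ of $(\delta,A)$-tame tensors, independent of the teacher, that contains $T$ w.h.p. Given $\hat T$, one can compute in polynomial time a tensor $Y\in\mathcal K_r$ within distance one of the projection of $\hat T$, together with its seminorm. Step 3 can then be carried out to accuracy $1/D$ in polynomial time.*

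The proofs are in Appendices A and B. Projection onto a closed convex set containing $T$ does not increase the distance to $T$. So for $\delta$ small enough, steps 2 and 3 applied to an arbitrary tensor $\hat T$ give

$$\sum_j\alpha_j^2\operatorname{dist}(w_j,\mathcal L)^2\le\|T-\hat T\|_F^2+\epsilon m. \tag{5}$$

This holds for $r>\beta+1$, and in polynomial time for $r>2\beta$. The numerical errors contribute only $o(m)$, because $0\in\mathcal L$ makes (5) trivial unless $\|T-\hat T\|_F^2\le m$.

## 4 Identification of the signs and shifts

When the relative error is a small constant, the list can be replaced by a single network. We need a condition that excludes symmetries of one neuron.

**(M2)** If $\sigma\in\{\pm1\}$, $|\tau|,|\tau'|\le\tau_\infty$, and $g(\sigma\,\cdot+\tau)-g(\cdot+\tau')$ is a polynomial, then $\sigma=1$ and $\tau=\tau'$.

The hyperbolic tangent and the sigmoid satisfy (M2) for every $\tau_\infty$. For them the polynomial must be constant, and the limits at $\pm\infty$ force $\sigma=1$ and the constant zero.

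**Theorem 7 (Network reconstruction at constant error).** *Assume (M1), (M2) and (G1). For every $\epsilon>0$ there is $\Delta>0$, independent of $D$, such that w.h.p. the following holds. Given any $\hat f$ with $\|f-\hat f\|^2\le\Delta m$, a polynomial-time algorithm returns exactly $m$ pairs $(\hat w_i,\hat\tau_i)$. W.h.p. there is a permutation $\pi$ such that*

$$\|\hat w_{\pi(j)}-w_j\|+|\hat\tau_{\pi(j)}-\tau_j|\le\epsilon$$

*for all but $\epsilon m$ indices $j$.*

Exceptional indices are unavoidable by Theorem 3. The algorithm maximizes a higher-order version of the subspace objective of [1, 19] over the list, and deflates the subspace after each choice. The proof is in Appendix D.

## 5 Concluding remarks

For wide shallow networks with random weights, we have determined the exact trade-off between generalization error and list identification error. Three questions remain open. The first is whether a list of size $O(m)$ suffices at every error level; our exponent grows as $\epsilon\to0$. The second is the trade-off at integer $\beta$. The third is whether the gap between the two parts of Theorem 2 is inherent.

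## A Proofs: Rounding

Facts (E1)–(E5) are collected in Appendix E.

**Proof of Proposition 4.** The set $B=\{z:N(z)\le\lambda\delta\}$ is symmetric, and $\mathbb P(\xi\in B)\ge1/2$ by Markov's inequality. For a unit vector $w$,

$$\mathbb P(\xi\in\lambda w+B)=e^{-\lambda^2/2}\,\mathbb E\big[\mathbf 1_B(\xi)\cosh(\lambda\langle w,\xi\rangle)\big]\ge\tfrac12D^{-2A^2/\delta^2}.$$

So with probability at least $1-me^{-D/2}$, each $w_j$ is feasible in some repetition of step 3. Let $v_j$ be the output of that repetition and put $z_j=w_j-v_j$. Since $v_j$ is the shortest point of a convex set containing $w_j$, we have $\langle v_j,z_j\rangle\ge0$. Therefore

$$N(z_j)\le2\delta,\qquad \operatorname{dist}(w_j,\mathcal L)^2\le\|z_j\|^2\le\langle w_j,z_j\rangle,\qquad\|z_j\|\le1. \tag{6}$$

*The tensor $Y$ is small along $z_j$.* Use the polarization identity

$$Y(x_1,\dots,x_r)=\frac{r^r}{2^rr!}\sum_{\sigma\in\{\pm1\}^r}\sigma_1\cdots\sigma_r\,Y\Big(\frac1r\sum_i\sigma_ix_i\Big)$$

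with $x_r=z_j$, and pair the terms that differ only in $\sigma_r$. By (4) and (6),

$$|Y(x_1,\dots,x_{r-1},z_j)|\le C_r\delta\qquad\text{for all }x_1,\dots,x_{r-1}\in\mathbb B. \tag{7}$$

*The test tensor.* Let $H_j$ be the traceless part of $w_j^{\otimes(r-1)}$, and let $G$ be the Gram matrix of the $H_j$. Since $r-1>\beta$, (E2) gives $\|G-I\|=o(1)$ w.h.p. This is the only property of the weights that we use. Define

$$S=\sum_j\alpha_j\,H_j\otimes z_j .$$

In the expansion of $H_j$ in (E2), the $l$-th coefficient is $O(D^{-l})$, and $I^{\otimes l}$ is a sum of $D^l$ products of unit vectors. Since $Y$ is symmetric, (7) gives $|\langle Y,S\rangle|\le C_r\delta m$.

Next, $\langle R_r,S\rangle=0$, because spherical harmonics of degree $r-1\ge2$ are orthogonal to linear functions. Finally,

$$\langle T,S\rangle=\sum_{i,j}\alpha_i\alpha_jG_{ij}\langle w_i,z_j\rangle=\sum_j\alpha_j^2\langle w_j,z_j\rangle+O(m\|G-I\|),$$

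$$\|S\|_F^2=\sum_{i,j}\alpha_i\alpha_jG_{ij}\langle z_i,z_j\rangle=\sum_j\alpha_j^2\|z_j\|^2+O(m\|G-I\|).$$

Put $E=T-Y-cR_r$. By (6),

$$\|E\|_F^2\ge2\langle E,S\rangle-\|S\|_F^2\ge\sum_j\alpha_j^2\|z_j\|^2-C_r\delta m-o(m).\qquad\square$$

## B Proofs: Tameness

Throughout this appendix, $t_j=\langle w_j,x\rangle$ and $\rho=\max_{i\ne j}|\langle w_i,w_j\rangle|$.

### B.1 Proof of Proposition 5

A convex combination of tame tensors is tame, with the same combination of seminorms. Every seminorm satisfies $N(x)\le\sqrt{\pi/2}\,\|x\|\,\mathbb EN(\xi)$, as one sees from a supporting linear functional at $x$. By Arzelà–Ascoli, the tame tensors form a compact set. Hence $\mathcal K_r$ is closed and convex.

It remains to show that $T-\mathbb ET$ is tame w.h.p. Let $\kappa=(\log D)^{-3}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\kappa,\kappa]$, vanishes outside $[-2\kappa,2\kappa]$, and has $|\chi'|\le2/\kappa$. Write $t^r=q(t)+p(t)$ with $q=t^r\chi$. On $[-1,1]$,

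$$|q(t)|\le\min\{|t|^r,2\kappa t^2\},\qquad|p'(t)|\le(r+4)\,t^2\,\mathbf 1_{|t|>\kappa}.$$

*Small overlaps.* Fix $x\in\mathbb B$. Put $V_j=\alpha_j(q(t_j)-\mathbb Eq(t_j))$ and $\theta=D/(16\kappa)$. Then $\theta|V_j|\le(Dt_j^2+1)/8$. By Cauchy–Schwarz and (E1),

$$\mathbb Ee^{\pm\theta V_j}\le1+\theta^2\,\mathbb E\big[V_j^2e^{\theta|V_j|}\big]\le1+C\theta^2D^{-r}.$$

Since $r>\beta+1$, we have $m\theta^2D^{-r}=o(D)$. Hence

$$\mathbb P\Big(\Big|\sum_jV_j\Big|>\frac1{\log D}\Big)\le2\exp\Big(-\frac{D\log^2D}{16}+o(D)\Big).$$

The sum is $Cm$-Lipschitz in $x$, and $\mathbb B$ has an $m^{-2}$-net of size $e^{CD\log D}$. Thus $\sup_{\mathbb B}|\sum_jV_j|=o(1)$ w.h.p.

*Large overlaps.* By (E1), $m|\mathbb Ep(t_1)|\le2me^{-D\kappa^2/4}=o(1)$ uniformly on $\mathbb B$. Also, w.h.p. any family of at most $3/\kappa^2$ weights has a Gram matrix of norm at most $1+3\rho/\kappa^2\le2$. It follows that, for every $x\in\mathbb B$, fewer than $2/\kappa^2$ overlaps exceed $\kappa$ in absolute value, and their squares sum to at most $2$.

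Integrating along the segment from $x'$ to $x$ gives

$$\Big|\sum_j\alpha_j\big(p(\langle w_j,x\rangle)-p(\langle w_j,x'\rangle)\big)\Big|\le N(x-x'),\qquad N(z)=2(r+4)\max_j|\langle w_j,z\rangle|.$$

Finally, $\mathbb EN(\xi)\le2(r+4)\sqrt{2\log(2m)}$. $\square$

### B.2 A certificate for the small overlaps

A *pseudo-expectation* of degree $2d$ is a linear functional $\tilde{\mathbb E}$ on polynomials in $x$ of degree at most $2d$ such that

$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}Q^2\ge0,\qquad\tilde{\mathbb E}[Q^2(1-\|x\|^2)]\ge0$$

whenever the degrees permit. Put $\|P\|_{\rm sos}=\sup_{\tilde{\mathbb E}}|\tilde{\mathbb E}P|$. This norm dominates $\sup_{\mathbb B}|P|$. We take $d$ to be a constant large enough for the finitely many polynomial expressions below.

We use three standard properties.

- $\tilde{\mathbb E}\|x\|^{2s}\le1$.
- For polynomial vectors $U,V$ and a matrix $M$, we have $|\tilde{\mathbb E}\langle U,MV\rangle|\le\|M\|(\tilde{\mathbb E}\|U\|^2\,\tilde{\mathbb E}\|V\|^2)^{1/2}$.
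- If a univariate polynomial $p$ is nonnegative on $[-1,1]$, then $\tilde{\mathbb E}p(t_j)\ge0$. Indeed, $p=p_0+(1-t^2)p_1$ with $p_0,p_1$ sums of squares by the Markov–Lukács theorem, and $1-t_j^2=(1-\|x\|^2)+\|x-t_jw_j\|^2$.

The tensors $w_j^{\otimes s}$ are far from isotropic, so we whiten them. Let $\Sigma_s$ be the second moment operator of $w_1^{\otimes s}$ on symmetric tensors, and put

$$\psi_s(w)=(D^s\Sigma_s)^{-1/2}w^{\otimes s},\qquad\Phi_s(x)=(D^s\Sigma_s)^{1/2}x^{\otimes s}.$$

Then $\langle w,x\rangle^s=\langle\psi_s(w),\Phi_s(x)\rangle$ and $\mathbb E\psi_s\psi_s^\top=D^{-s}I$. By rotation invariance $\|\psi_s\|$ is constant on the sphere, and taking traces shows that it is at most one. Moreover,

$$\|\Phi_s(x)\|^2=D^s\,\mathbb E\langle w_1,x\rangle^{2s}=c_s\|x\|^{2s},\qquad c_s\le(2s-1)!!.$$

By (E1) and (E4), outside an event of probability $D^{-\omega(1)}$,

$$\rho\le\frac{\log D}{\sqrt D},\qquad\Big\|\sum_j\psi_s(w_j)\psi_s(w_j)^\top\Big\|\le\frac{6m}{D^s}+\log^2D\quad(1\le s\le d). \tag{8}$$

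All random quantities below are polynomially bounded. The exceptional event therefore contributes only $D^{-\omega(1)}$ to their expectations. Let $\sigma_j$ be independent random signs, and put $\Lambda_a=1+m/D^{\lfloor a/2\rfloor}$.

**Lemma 8.** *Assume (8). Let $a,b\ge2$ be fixed, and let $|c_{ij}|\le c$ be numbers independent of the signs. Then*

$$\mathbb E_\sigma\Big\|\sum_{i\ne j}\sigma_i\sigma_jc_{ij}\,t_i^at_j^b\Big\|_{\rm sos}\le D^{o(1)}c\sqrt{\Lambda_a\Lambda_b}.$$

*The same bound holds with an additional factor $\|x\|^2$ inside the norm.*

*Proof.* Let $B_i=\psi_{\lfloor a/2\rfloor}(w_i)\psi_{\lceil a/2\rceil}(w_i)^\top$, and define $B'_j$ in the same way from $b$. The polynomial is a bilinear form in tensor products of the vectors $\Phi_s(x)$, with matrix

$$M=\sum_{i\ne j}\sigma_i\sigma_jc_{ij}\,B_i\otimes B'_j.$$

So its norm is at most $C\|M\|$. The factor $\|x\|^2$ only replaces $M$ by $M\otimes I$.

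The matrix $M$ is four times the average, over all $J\subset[m]$, of

$$M_J=\sum_{i\in J}\sigma_iB_i\otimes F_i,\qquad F_i=\sum_{j\notin J}\sigma_jc_{ij}B'_j .$$

Given the signs outside $J$, (E3) and (8) bound $\mathbb E\|M_J\|$ by $D^{o(1)}\sqrt{\Lambda_a}\max_i\|F_i\|$. Applying (E3) to the block diagonal matrix with blocks $F_i$ gives $\mathbb E\max_i\|F_i\|\le D^{o(1)}c\sqrt{\Lambda_b}$. $\square$

At order four, one term needs a finer estimate.

**Lemma 9.** *If $\beta<2$, then*

$$\mathbb E\Big\|\sum_{i\ne j}\sigma_i\sigma_j\alpha_i\alpha_j\langle w_i,w_j\rangle\,t_i^3t_j^3\Big\|_{\rm sos}=o(1).$$

*Proof.* Let $H_j=w_jw_j^\top-I/D$. Then

$$\langle w_i,w_j\rangle t_it_j=\langle x,H_jH_ix\rangle+\frac{t_i^2+t_j^2}D-\frac{\|x\|^2}{D^2}.$$

By Lemma 8, the last two terms contribute at most $D^{o(1)}(\sqrt{\Lambda_2\Lambda_4}/D+\Lambda_2/D^2)=o(1)$.

The first term contributes $\langle U,MU\rangle$, where $U=(\sigma_i\alpha_it_i^2x)_{i\le m}$ and $M$ has blocks $M_{ij}=H_jH_i\mathbf 1_{i\ne j}$. The order of the two factors in these blocks is essential. By (8), $\tilde{\mathbb E}\|U\|^2\le\tilde{\mathbb E}\sum_it_i^4\le D^{o(1)}$. It remains to bound $\mathbb E\|M\|$ by a negative power of $D$.

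As in Lemma 8, it suffices to treat the submatrix $M_J$ with $i\in J$ and $j\notin J$, for a fixed $J$. Condition on the weights indexed by $J$. The block columns $L_j=(H_jH_i)_{i\in J}$ are then independent, and $\|M_J\|^2=\|\sum_{j\notin J}L_jL_j^\top\|$.

We have $H_j^2\preceq w_jw_j^\top+I/D^2$ and $H_iw_j=\langle w_i,w_j\rangle w_i-w_j/D$. So on the event (8),

$$\|L_j\|^2=\Big\|\sum_{i\in J}H_iH_j^2H_i\Big\|\le2\rho^2\Big\|\sum_iw_iw_i^\top\Big\|+\frac{3m}{D^2}\le D^{\beta-2+o(1)}.$$

For every fixed matrix $F$, the fourth moments of the sphere give $\mathbb E\langle H_j,F\rangle^2\le2\|F\|_F^2/D^2$. Hence, for $u=(u_i)_{i\in J}$,

$$\begin{aligned}\mathbb E_{w_j}\|L_j^\top u\|^2&=\sum_{l=1}^D\mathbb E_{w_j}\Big\langle H_j,\sum_{i\in J}H_ie_lu_i^\top\Big\rangle^2\\&\le\frac2{D^2}\sum_{i,i'\in J}\langle H_i,H_{i'}\rangle\langle u_i,u_{i'}\rangle\le\frac{2\|G_J\|}{D^2}\|u\|^2 .\end{aligned}$$

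Here $G_J$ is the Gram matrix of $(H_i)_{i\in J}$, and $\mathbb E\|G_J\|\le1+o(1)$ by (E2). Apply (E5) conditionally and take expectations. This gives $\mathbb E\|M_J\|^2\le D^{\beta-2+o(1)}$, uniformly in $J$. $\square$

For random variables $V$ depending on $D$ and a constant $c$, write $V\le_{\rm as}c$ if $\mathbb E(V-c)_+\to0$.

**Lemma 10.** *Let $r>2\beta$. Put $\ell=2$ if $r\ge6$ is even, and $\ell=1$ otherwise. For every fixed polynomial $\phi$,*

$$\Big\|\sum_jt_j^{2r-2\ell}\phi(t_j)^2\Big\|_{\rm sos}\le_{\rm as}c\quad\Longrightarrow\quad\Big\|\sum_j\alpha_jt_j^r\phi(t_j)\Big\|_{\rm sos}\le_{\rm as}2\sqrt c .$$

*Proof.* The mean over the weights of the polynomial on the right is a polynomial in $\|x\|^2$ with coefficients $O(mD^{-r/2})=o(1)$.

For independent random vectors $X_j$ in a normed space and a convex increasing function $\Psi$, symmetrization [14, Lemma 6.3] gives

$$\mathbb E\Psi\Big(\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|\Big)\le\mathbb E\Psi\Big(2\Big\|\sum_j\sigma_jX_j\Big\|\Big).$$

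Take $\Psi(y)=(y-2\sqrt c)_+$. It then suffices to prove $\|P\|_{\rm sos}\le_{\rm as}\sqrt c$ for $P=\sum_j\sigma_j\alpha_jt_j^r\phi(t_j)$.

Let $q(t)=t^{r-\ell}\phi(t)$. Since $P=\langle x^{\otimes\ell},\sum_j\sigma_j\alpha_jq(t_j)w_j^{\otimes\ell}\rangle$, Cauchy–Schwarz gives

$$\|P\|_{\rm sos}^2\le\Big\|\sum_jq(t_j)^2\Big\|_{\rm sos}+\Big\|\sum_{i\ne j}\sigma_i\sigma_j\alpha_i\alpha_j\langle w_i,w_j\rangle^\ell q(t_i)q(t_j)\Big\|_{\rm sos}.$$

The first term is covered by the hypothesis. We show that the second has expectation $o(1)$. Expand it into boundedly many sums with monomials $t_i^at_j^b$, where $a,b\ge r-\ell$.

If $r\ne4$, then $r-\ell$ is even. Lemma 8 bounds each sum by

$$D^{-\ell/2+o(1)}\big(1+mD^{-(r-\ell)/2}\big)=o(1).$$

If $r=4$, then $\beta<2$. Lemma 9 handles $a=b=3$. In every other case one exponent is at least four, and Lemma 8 gives $D^{-1/2+(\beta-1)/2+o(1)}=o(1)$. $\square$

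**Lemma 11.** *Let $r>2\beta$ and $\eta\in(0,1)$. Let $\phi$ be a fixed polynomial with $0\le\phi\le1$ and $|t|\phi(t)\le\eta$ on $[-1,1]$. Then*

$$\Big\|\sum_j\alpha_jt_j^r\phi(t_j)\Big\|_{\rm sos}\le_{\rm as}4\sqrt\eta .$$

*Proof.* We first claim that $\|\sum_jt_j^n\|_{\rm sos}\le_{\rm as}4$ for every fixed even $n>2\beta$. For $n>4\beta$, the norm is at most $1+m\rho^{n/2}$ by (E1), which suffices. The other cases follow by downward induction from Lemma 10 with $\phi=1$, since $2n-2\ell>n$ for even $n\ge4$.

Now let $r\ge4$ and $n=2\lceil r/2\rceil$. Then $2r-2\ell\ge n+2$, so $0\le t^{2r-2\ell}\phi^2\le\eta^2t^n$ on $[-1,1]$. The claim and Lemma 10 give the bound $4\eta$.

For $r=3$, apply the case of order four to $\phi^2$. It gives $\|\sum_jt_j^4\phi(t_j)^2\|_{\rm sos}\le_{\rm as}4\eta$. One more application of Lemma 10 finishes the proof. $\square$

### B.3 Proof of Proposition 6

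Fix an integer $s>2\beta$ and put $\eta=(\delta/10)^2$. For a large constant $b$, the polynomial $\phi(t)=(1-t^{2s})^b$ satisfies the hypotheses of Lemma 11. Write

$$t^r(1-\phi(t))=\sum_nc_nt^n,$$

where every degree $n$ that occurs is at least $2s+1$.

Let $\mathcal K_r$ consist of the symmetric tensors $Y$ for which there are symmetric tensors $Z_n$ of order $n$ with two properties:

- $\|Y(x)-\sum_nc_nZ_n(x)\|_{\rm sos}\le\delta/2$;
- the $s$-unfolding and the $(s+1)$-unfolding of each $Z_n$ have operator norm at most $2$.

*The teacher is feasible.* Take $Z_n=\sum_j\alpha_jw_j^{\otimes n}$. The first property holds w.h.p. by Lemma 11. The second follows from (E1), because both sides of each unfolding have at least $s$ modes.

*Every feasible tensor is tame.* Let $M_n(z)$ be the $s$-unfolding of the contraction $Z_n(z,\cdot,\dots,\cdot)$, and put

$$N(z)=\sum_nn|c_n|\,\|M_n(z)\|.$$

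Telescoping gives $|Z_n(x)-Z_n(x')|\le n\|M_n(x-x')\|$ on $\mathbb B$. This proves the second part of (4). The two variance terms in (E3) for $M_n(\xi)=\sum_l\xi_lM_n(e_l)$ are the squared norms of the two constrained unfoldings. Hence $\mathbb EN(\xi)\le A\sqrt{\log D}$ for a constant $A$.

*Computation.* The norm $\|\cdot\|_{\rm sos}$ is computed by semidefinite programs of polynomial size. Their feasible set is bounded, and the uniform measure on $\mathbb B$ is strictly feasible. The admissible tuples $(Y,(Z_n))$ thus form the unit ball of an efficiently computable norm. Since the degrees are constant, this norm is within factors $D^C$ of the Euclidean norm.

The ellipsoid method [18] therefore finds a feasible tuple that minimizes $\|Y-\hat T\|_F^2$ up to an additive error of one. By strong convexity, this $Y$ is within distance one of the projection. In step 3 we minimize $\|v\|^2$ over a convex set that contains a ball of constant radius around $\xi/\lambda$, so the same method applies. $\square$

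## C Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Since $0\in\mathcal L$ and $\mathcal E_k\le1$, we may assume $\|f-\hat f\|^2\le m$. Then $\|\hat f\|\le2m$. Choose $K>k$ with $\sup_\tau\mathcal E_K(\tau)\le\epsilon/3$.

Each entry of $T_r[\hat f]$ is the Gaussian mean of $\hat f$ times a Hermite polynomial of degree $r$. Restrict this mean to $\|x\|\le D$. By Cauchy–Schwarz the bias is $D^{-\omega(1)}$, and the variance is at most $D^C$. By Chebyshev's inequality, polynomially many samples give $\|\hat T_r-T_r[\hat f]\|_F\le1$ w.h.p. for all $r\le K$.

Apply (5) for $k<r\le K$, with $\alpha_j=\mu_r(\tau_j)$ and tolerance $\epsilon/(3K)$. Summing over $r$ and using (3), we obtain

$$\sum_j\big(\mathcal E_k(\tau_j)-\mathcal E_K(\tau_j)\big)\operatorname{dist}(w_j,\mathcal L)^2\le\|f-\hat f\|^2+\frac{\epsilon m}3+O(\sqrt m).$$

The terms with $\mathcal E_K$ sum to at most $\epsilon m/3$, which gives (2). The events required of the weights do not depend on $\hat f$. $\square$

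**Proof of Theorem 3.** Let $g_j$ be the $j$-th summand of (1), and let $\Pi$ be the orthogonal projection onto polynomials of degree at most $k$. In an orthonormal basis, $\Pi\sum_{j\in J}g_j$ has $n=\binom{D+k}k$ coefficients, all in $[-m,m]$. Round them to multiples of $n^{-1/2}$, and call the resulting polynomial $Q$. Define

$$\hat f_J=\sum_{j\notin J}g_j+Q+\sum_{j\in J}\mathbb E_{w_j}\big[(I-\Pi)g_j\big].$$

The rounding error has norm at most one. The rest of $f-\hat f_J$ is orthogonal to it and is a sum of independent centered functions. Their expected squared norms are at most $\mathcal E_k(\tau_j)$ for $j\in J$. This proves the error bound.

Now condition on $(w_j)_{j\notin J}$ and on the randomness of the decoder. The predictor is then determined by $Q$. So the output is one of $M\le\exp(CD^k\log D)$ fixed lists, each of size at most $L=e^{o(D)}$.

For $v\ne0$ and unit $w$ we have $1-\|w-v\|^2\le\langle w,v\rangle^2/\|v\|^2$. By (E1) and independence, each fixed list satisfies

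$$\mathbb E\exp\Big(\frac D4\sum_{j\in J}\big(1-\operatorname{dist}(w_j,\mathcal L)^2\big)_+\Big)\le(2L)^m .$$

By Jensen's inequality, the expected maximum of the sum over the $M$ lists is at most

$$\frac4D\big(\log M+m\log(2L)\big)\le CD^{k-1}\log D+o(m).$$

This is $o(m)$, because $k-1=\lfloor\beta\rfloor<\beta$. $\square$

## D Proofs: Signs and shifts

**Proof of Theorem 7.** Fix an even integer $s>2\beta+1$. By (M2), $g$ is not a polynomial. By (M2) and compactness, there are $K$ and $c>0$ such that the vectors

$$\nu(\sigma,\tau)=\big(\sigma^r\mu_r(\tau)\big)_{2s\le r\le K}$$

have norm at least $c$. We can also arrange that two of them are at distance at least $c$ whenever their signs differ or their shifts differ by at least $\epsilon/2$. The constants below do not depend on $\Delta$. We absorb terms $o(m)$, including sampling errors, into $\Delta m$.

Since $\min_\tau\mathcal E_{\lfloor2\beta\rfloor}(\tau)>0$, Theorem 2 with tolerance $\Delta$ gives a list with $\sum_j\operatorname{dist}(w_j,\mathcal L)^2\le C\Delta m$. Replace each element by a nearest unit vector. This at most doubles the distances.

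*Step 1: the subspace.* Let $a_j=w_j^{\otimes s}$, and let $P$ project onto their span. Concatenate the $s$-unfoldings of $T_r[f]$ for $2s\le r\le K$ into a matrix $M$. By (E1) and $\|\nu\|\ge c$, it has the same range as $P$, and its nonzero singular values are at least $c/2$.

Form $\hat M$ in the same way from the $\hat T_r$. Let $P_0$ project onto its top $m$ left singular vectors. By the Eckart–Young theorem, $\|(I-P_0)M\|_F\le2\|M-\hat M\|_F$. Hence

$$\|(I-P_0)P\|_F^2=\|(I-P)P_0\|_F^2\le C\Delta m. \tag{9}$$

For every unit $u$, (E1) at orders $s$ and $s-1$ gives

$$\|Pu^{\otimes s}\|^2\le(1+o(1))\sum_j\langle u,w_j\rangle^{2s}\le(1+o(1))\max_j\langle u,w_j\rangle^2. \tag{10}$$

*Step 2: pruning.* For $i=1,\dots,m$, choose $u_i\in\mathcal L$ that minimizes $\theta_i=\|(I-P_{i-1})u_i^{\otimes s}\|^2$. Let $b_i$ be a unit vector in the range of $P_{i-1}$ closest to $u_i^{\otimes s}$, and put $P_i=P_{i-1}-b_ib_i^\top$.

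The $b_i$ are orthonormal and $\|b_i-u_i^{\otimes s}\|^2\le2\theta_i$. By (9), the numbers $\zeta_i=\|(I-P)b_i\|^2$ sum to at most $C\Delta m$. Let $j(i)$ maximize $|\langle u_i,w_j\rangle|$. By (10),

$$\min_\pm\|u_i\pm w_{j(i)}\|^2+\|b_i-a_{j(i)}\|^2\le C(\theta_i+\zeta_i)+o(1). \tag{11}$$

Let $J_i=[m]\setminus\{j(1),\dots,j(i)\}$. For each $j\in J_i$, testing the list element nearest to $w_j$ gives

$$\theta_{i+1}\le C\operatorname{dist}(w_j,\mathcal L)^2+2\|(I-P_0)a_j\|^2+2\sum_{l\le i}\langle b_l,a_j\rangle^2 .$$

By (11) and (E1), $\sum_{j\in J_i}\langle b_l,a_j\rangle^2\le C(\theta_l+\zeta_l)+o(1)$ for $l\le i$. Put $\Theta_i=\Delta m+\sum_{l\le i}\theta_l$. Summing over $J_i$, which has at least $m-i$ elements, gives

$$(m-i)\,\theta_{i+1}\le C_0\Theta_i .$$

Thus $\Theta_{i+1}\le(1+C_0/(m-i))\Theta_i$, and $\Theta_i\le\Delta m\,\eta^{-C_0}$ for $i\le(1-\eta)m$. Take $\eta=\Delta^{1/(C_0+1)}$. The errors in (11) over these indices then sum to at most $C\eta m$.

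By orthonormality, the indices with $\|b_i-a_{j(i)}\|<1/2$ have distinct values $j(i)$. After redefining $j(i)$ at no more than $C\eta m$ indices, we obtain a permutation and signs $\sigma_i$ with

$$\sum_i\|u_i-\sigma_iw_{j(i)}\|^2\le C\eta m. \tag{12}$$

*Step 3: signs and shifts.* For $2s\le r\le K$, clip the singular values of the $s$-unfolding of $\hat T_r$ at $2$, and call the resulting tensor $Y_r$. This is a projection onto a convex set containing $T_r[f]$, so it does not increase the error. By (E1),

$$\sum_j\big(Y_r(w_j)-\mu_r(\tau_j)\big)^2\le C\Delta m.$$

The function $Y_r$ is $2r$-Lipschitz on $\mathbb B$. With $y_i=(Y_r(u_i))_r$, (12) therefore gives $\sum_i\|y_i-\nu(\sigma_i,\tau_{j(i)})\|^2\le C\eta m$.

Fix a finite grid of pairs $(\sigma,\tau)$ whose image is a $c/4$-net of the range of $\nu$. Let $(\hat\sigma_i,\hat\tau_i)$ be the grid point whose image is closest to $y_i$, and put $\hat w_i=\hat\sigma_iu_i$. If $y_i$ is within $c/4$ of the true vector, the fitted vector is within $3c/4$ of the true one. The sign is then correct and the shift error is below $\epsilon/2$. For $\Delta$ small enough, Markov's inequality and (12) finish the proof. $\square$

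## E Auxiliary results

**(E1) Overlaps.** Let $w$ be uniform on the sphere and $x\in\mathbb B$. The even moments of $\sqrt D\langle w,x\rangle$ are at most those of a standard Gaussian, so $\mathbb Ee^{D\langle w,x\rangle^2/4}\le\sqrt2$. Hence $\rho=\max_{i\neq j}|\langle w_i,w_j\rangle|\le\log D/\sqrt D$ with probability $1-D^{-\omega(1)}$. By Gershgorin's theorem, the Gram matrix of the $w_j^{\otimes s}$ is within $m\rho^s$ of the identity in operator norm. This is $o(1)$ when $s>2\beta$.

**(E2) Traceless parts.** The orthogonal projection of $w_j^{\otimes s}$ onto traceless symmetric tensors is

$$H_j=\sum_{0\le l\le s/2}\gamma_l\operatorname{Sym}\big(w_j^{\otimes(s-2l)}\otimes I^{\otimes l}\big),\qquad\gamma_l=\frac{(-1)^l\,s!}{2^l\,l!\,(s-2l)!}\prod_{i=1}^l\frac1{D+2s-2-2i}.$$

Thus $G_{ij}=\langle H_i,H_j\rangle$ equals $1+O(1/D)$ times the degree-$s$ Gegenbauer polynomial of $\langle w_i,w_j\rangle$, normalized to equal one at one. For fixed $s>\beta$, we have $\mathbb E\|G-I\|\to0$ [13, Proposition 3].

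In the next three facts, all matrices have at most $n$ rows and columns.

**(E3) Matrix Khintchine inequality** [16, Theorem 4.1.1]. For fixed matrices $B_j$ and independent random signs or standard Gaussians $\sigma_j$,

$$\mathbb E\Big\|\sum_j\sigma_jB_j\Big\|\le\sqrt{2\log(2n)}\,\max\Big\{\Big\|\sum_jB_jB_j^\top\Big\|,\Big\|\sum_jB_j^\top B_j\Big\|\Big\}^{1/2}.$$

**(E4) Matrix Chernoff inequality** [16, Theorem 5.1.1]. Let $X_j$ be independent with $0\preceq X_j\preceq I$. For $y\ge6\|\sum_j\mathbb EX_j\|$, we have $\mathbb P(\|\sum_jX_j\|\ge y)\le n2^{-y}$.

**(E5) Sums of positive matrices** [17, Theorem 5.1]. For independent positive semidefinite $X_j$,

$$\mathbb E\Big\|\sum_jX_j\Big\|\le2\Big\|\sum_j\mathbb EX_j\Big\|+C\log(2n)\,\mathbb E\max_j\|X_j\|.$$
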